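# THE EXPECTED TOTAL REWARD IN DISCRETE DYNAMIC PROGRAMMING WITH UNBOUNDED REWARDS

Claude

*Autonomous unpublished manuscript*

Harrison showed that stationary policies nearly maximize the sum of the expected discounted rewards in a countable Markov decision process whose reward has bounded drift. It is asked here whether they also nearly maximize the expectation of the sum, given that it exists for every policy. Let $G$ bound the tail of the one-step change in reward. The answer is shown to be affirmative for all processes with tail bound $G$ if and only if $\int_1^\infty x^{-1}G(x)\,dx<\infty$. When the integral diverges, there is a finite action process in which all expected rewards vanish and every stationary policy has expected total near 0, while another policy has expected total near 1. Markov policies, in contrast, suffice without any condition on the rewards. Whenever the expected total exists for every policy, it is determined by the marginal distributions of the state-action pairs.

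**1. Introduction.** A stream of random rewards $R_1,R_2,\cdots$ may be evaluated by either of the quantities

$$V=\sum_{n\ge1}\beta^{n-1}E R_n,\qquad J=E\sum_{n\ge1}\beta^{n-1}R_n .$$

Dynamic programming computes the first, while the second is the mean of what the decision maker receives. This paper concerns the maximization of $J$ in countable Markov decision processes for which the two need not agree.

With bounded rewards, as in Blackwell [1], the distinction does not arise. Nor does it arise under the conditions of Lippman [13] and van Nunen and Wessels [17], who bound the absolute reward by a weight function. The general theory of total rewards, surveyed by Feinberg [5], assumes that $E\sum\beta^{n-1}R_n^+<\infty$ for every policy, and again $J=V$. Under this *general convergence condition*, Markov policies suffice (Derman and Strauch [3], van Hee [16], Feinberg [4]). When the action sets are finite, stationary policies are nearly optimal as well (van der Wal [15]).

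The model of Harrison [6] is of a different kind. He bounds the conditional mean of $R_{n+1}-R_n$ rather than its size, so very large gains and losses may cancel. He proves that stationary policies are $\varepsilon$-optimal for $V$. The doubling strategy of the gambler, whose role in securities markets is discussed by Harrison and Kreps [7], suggests that $J$ may differ from $V$ in this model. We therefore ask when they agree, and which policies are needed to maximize $J$ when they do not.

Three results are obtained. First, if the changes in reward are dominated by a distribution with a finite logarithmic moment, then $J=V$ whenever $J$ exists (Theorem 3). Second, Markov policies suffice for $J$ in *every* countable process for which that criterion is defined (Theorem 7 and Corollary 8). This removes the general convergence condition from the classical theorem. Third, for every dominating distribution without a logarithmic moment, there is a finite action process satisfying Harrison's assumptions in which $J$ is always finite but no stationary policy is nearly optimal, even for a single initial state (Theorem 12). The logarithmic moment is thus the exact threshold (Corollary 13).

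Section 2 gives the formulation. Section 3 adapts Ottaviani's maximal inequality and an argument of Hoffmann-Jørgensen [10]. Section 4 starts from the observation of Simons [14] that the expectation of a sum of two random variables depends only on their marginal distributions. Simons showed that this fails for three summands. We recover it for infinite series by splicing policies together. (Hill and Pestien [9] prove the adequacy of Markov policies for another class of general payoffs.) Section 5 uses doubling strategies to embed in a discounted process the example with which Kiefer, Mayr, Shirmohammadi and Totzke [11] answered a question of Hill [8].

**2. Definitions and assumptions.** The notation is largely that of [6]. The state space $S$ and the action sets $A_s$ are countable. Action $a$ in state $s$ yields the real reward $r(s,a)$ and leads to state $t$ with probability $p(t\mid s,a)$. The discount factor satisfies $0<\beta<1$.

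A policy may randomize and may use the whole history. The set of decision rules $f$, with $f(s)\in A_s$, is denoted by $F$. A Markov policy is a sequence of decision rules, and it is stationary if they coincide. Randomized Markov and randomized stationary policies are defined in the same way from randomized rules.

Let $\sigma_n$ and $\alpha_n$ be the state and action at time $n\ge1$, and let $\mathcal F_n$ be generated by $\sigma_1,\alpha_1,\cdots,\sigma_n,\alpha_n$. Conditional expectations given $\mathcal F_n$ are computed separately on its countably many atoms. A law on paths *obeys* $p$ if $\sigma_{n+1}$ has conditional distribution $p(\cdot\mid\sigma_n,\alpha_n)$ given $\mathcal F_n$, for every $n$. Every such law is induced by a policy, namely the one formed from its conditional action probabilities.

Put

$$R_n=r(\sigma_n,\alpha_n),\qquad \Delta_n=R_{n+1}-R_n,\qquad Y_n=\sum_{i=1}^n\beta^{i-1}R_i .$$

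Given a policy $\pi$ and an initial state $s$, we say that $J(\pi)(s)$ *exists* if $Y_n$ converges almost surely to a limit $Y\in[-\infty,\infty]$ and at least one of $EY^+$, $EY^-$ is finite. Then $J(\pi)(s)=EY$. The process is *regular at* $s$ if $J(\pi)(s)$ exists for every $\pi$, and *regular* if this holds at every state. Harrison's return is $V(\pi)(s)=\sum\beta^{n-1}ER_n$. Wherever it is used below, the $R_n$ are shown to be integrable.

Let $G:[0,\infty)\to[0,1]$ be nonincreasing.

ASSUMPTIONS. For all $s\in S$, $a\in A_s$ and $f\in F$:

(i) $\sum_t p(t\mid s,a)\,|r(t,f(t))|<\infty$.

(ii) $|\sum_t p(t\mid s,a)\,r(t,f(t))-r(s,a)|\le d$, where $d$ is a constant.

(iii) $|r(s,a)-r(s,f(s))|$ is bounded by a constant.

(iv) For each $x\ge0$, the set of $t$ with $|r(t,f(t))-r(s,a)|>x$ has probability at most $G(x)$ under $p(\cdot\mid s,a)$.

The first three are Harrison's, and the fourth is void when $G\equiv1$. Theorems 11 and 12 of [6] state that under (i)–(iii) there is, for each $\varepsilon>0$, a stationary policy $f^\infty$ with $V(f^\infty)\ge V(\pi)-\varepsilon$ for all $\pi$ and all initial states, and that $\varepsilon=0$ is possible with finite action sets.

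Given $\mathcal F_n$, any policy can be regarded as drawing a random decision rule for time $n+1$, independently of $\sigma_{n+1}$. By (i) and (iii), $\Delta_n$ is integrable on each atom of $\mathcal F_n$. Write $\delta_n=E[\Delta_n\mid\mathcal F_n]$. Averaging (ii) and (iv) over the random rule gives

$$|\delta_n|\le d,\qquad P(|\Delta_n|>x\mid\mathcal F_n)\le G(x). \tag{1}$$

The condition that separates our two cases is

$$\int_1^\infty x^{-1}G(x)\,dx<\infty . \tag{2}$$

**3. A logarithmic moment suffices.** In this section (i)–(iv) and (2) are assumed, and the policy and initial state are fixed. Define the $\mathcal F_n$-measurable variables

$$K_n=\sum_{i<n}\beta^i|\Delta_i|,\qquad M_n=\sum_{i<n}\beta^i(\Delta_i-\delta_i).$$

LEMMA 1. *The limits $K=\lim K_n$ and $M=\lim M_n$ exist and are finite almost surely. There is a constant $b$ such that, for all $n$,*

$$P(K-K_n\le b,\ |M-M_n|\le b\mid\mathcal F_n)\ge\tfrac34 .$$

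PROOF. Fix $\gamma\in(\beta,1)$. Since $G$ is nonincreasing,

$$\sum_{k\ge0}G(c\gamma^{-k})\le\frac1{\log(1/\gamma)}\int_{c\gamma}^\infty x^{-1}G(x)\,dx ,$$

and we choose $c$ so that this is at most $\frac14$. By (1) and the Borel–Cantelli lemma, $|\Delta_n|=O(\gamma^{-n})$ almost surely, which gives the first assertion. Also by (1), with conditional probability at least $\frac34$ we have $|\Delta_{n+k}|\le c\gamma^{-k}$ for all $k\ge0$. On this event both inequalities hold with $b=c(1-\beta/\gamma)^{-1}+d(1-\beta)^{-1}$.

Substituting $R_n=R_1+\sum_{i<n}\Delta_i$, we obtain

$$(1-\beta)\sum_{n\ge1}\beta^{n-1}|R_n|\le|R_1|+K, \tag{3}$$

$$(1-\beta)Y=M+R_1+\sum_{n\ge1}\beta^n\delta_n . \tag{4}$$

LEMMA 2. *If $EM^+$ or $EM^-$ is finite, then $\sup_n|M_n|$ is integrable.*

PROOF. Let $x\ge0$. Applying Lemma 1 at the first $n$ with $M_n>x+b$, and likewise at the first $n$ with $M_n<-x-b$, gives

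$$\tfrac34P(\sup M_n>x+b)\le P(M>x),\qquad \tfrac34P(\inf M_n<-x-b)\le P(M<-x). \tag{5}$$

By symmetry suppose that $EM^-<\infty$. Since $M_1=0$, (5) shows that $\inf M_n$ is integrable. Hence each $EM_n$ is defined. As $M_{n+1}$ has mean $M_n$ on each atom of $\mathcal F_n$, induction gives $EM_n=0$. Fatou's lemma now yields $EM\le0$. Thus $EM^+<\infty$, and (5) shows that $\sup M_n$ is also integrable.

THEOREM 3. *The series $\sum\beta^{n-1}R_n$ converges absolutely almost surely. If $J(\pi)(s)$ exists, then $E\sum\beta^{n-1}|R_n|<\infty$, and consequently $J(\pi)(s)=V(\pi)(s)$.*

PROOF. The first assertion follows from (3). Suppose that $J(\pi)(s)$ exists. By (iii) $R_1$ is bounded, so by (1) and (4) the difference $(1-\beta)Y-M$ is bounded. Lemma 2 therefore applies, and

$$\Lambda=\sup_n\beta^n|\Delta_n|\le2\sup_n|M_n|+d$$

is integrable.

For $x\ge0$ let $\nu$ be the first $n$ with $K_n>x$. It is finite exactly when $K>x$, and then $K_\nu\le x+\Lambda$. So $K>2x+b$ and $\Lambda\le x$ together imply $K-K_\nu>b$. By Lemma 1,

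$$P(K>2x+b)\le P(\Lambda>x)+\tfrac14P(K>x).$$

Integrate over $0\le x\le u$ and put $I=\int_0^uP(K>x)\,dx$. This gives $\frac12(I-b)\le E\Lambda+\frac14I$. Letting $u\to\infty$, we find $EK\le4E\Lambda+2b$. The conclusion follows from (3) and Fubini's theorem.

**4. Markov policies always suffice.** None of (i)–(iv) is used in this section, and $\beta=1$ is permitted. We fix an initial state $s$, omit it from the notation, and assume only that the process is regular at $s$. Write $J^\pm(\pi)$ for $EY^\pm$ under $\pi$. Two policies are called *equivalent* if, for each $n$, they give $(\sigma_n,\alpha_n)$ the same distribution.

LEMMA 4 (Simons [14]). *Let $\xi$ be a real and $\zeta$ an extended real random variable. If $E(\xi+\zeta)$ is defined in $[-\infty,\infty]$, its value depends only on the two marginal distributions.*

PROOF. Let $\phi_c$ denote truncation to $[-c,c]$. Then $\phi_c(\xi)+\phi_c(\zeta)=\int_{-\zeta}^{\xi}1_{[-c,c]}(u)\,du$. As $c\uparrow\infty$, its positive and negative parts increase to those of $\xi+\zeta$. Hence $E(\xi+\zeta)=\lim_c\,[E\phi_c(\xi)+E\phi_c(\zeta)]$.

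LEMMA 5. *At least one of $J^+$ and $J^-$ is bounded over all policies.*

PROOF. Otherwise choose $\pi_k$ and $\pi_k'$ with $J^+(\pi_k)\ge2^k$ and $J^-(\pi_k')\ge2^k$ for $k\ge1$. Mix their laws, giving weight $2^{-k-1}$ to each of $\pi_k$ and $\pi_k'$. The mixture obeys $p$, so it is the law of a policy. That policy has $J^+=J^-=\infty$, contrary to regularity.

For equivalent $\pi$ and $\pi'$, define a law as follows. The variables $\sigma_1,\alpha_1,\cdots,\sigma_n,\alpha_n$ are distributed as under $\pi'$. Given these, the rest of the path has its conditional distribution under $\pi$ given $(\sigma_n,\alpha_n)$ alone. This law obeys $p$, and we denote a policy inducing it by $\pi'[n]\pi$. By equivalence, the whole sequence $(\sigma_n,\alpha_n,\sigma_{n+1},\cdots)$ has the same distribution under $\pi'[n]\pi$ as under $\pi$. In particular $\pi'[n]\pi$ is equivalent to $\pi$, and $\pi'[1]\pi$ has the law of $\pi$.

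LEMMA 6. (a) *$J(\pi'[n]\pi)=J(\pi)$ for all $n$.* (b) *If $J(\pi)$ is finite, then $\liminf_nJ^\pm(\pi'[n]\pi)\ge J^\pm(\pi')$ for each choice of sign.*

PROOF. Write $Y=Y_n+T_n$, where $T_n=\sum_{i>n}\beta^{i-1}R_i$. Under both $\pi'[n]\pi$ and $\pi'[n+1]\pi$, the variable $Y_n$ is distributed as under $\pi'$, and $T_n$ is distributed as under $\pi$. By regularity and Lemma 4 these two policies have the same value of $J$. Induction gives (a).

If $J(\pi)$ is finite, then $T_n\to0$ almost surely under $\pi$. Also $Y_n\to Y$ almost surely under $\pi'$. Hence the distribution of $Y$ under $\pi'[n]\pi$ converges weakly on $[-\infty,\infty]$ to its distribution under $\pi'$. Apply this to the bounded continuous functions $\min(y^\pm,c)$ and let $c\to\infty$ to obtain (b).

THEOREM 7. *Equivalent policies have the same value of $J$.*

PROOF. By Lemma 5, after replacing $r$ by $-r$ if necessary, $J^+$ is bounded. Fix an equivalence class and let $C<\infty$ be the supremum of $J^+$ over it. If $J=-\infty$ throughout the class, there is nothing to prove.

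Otherwise let $\pi$ be a member with $J(\pi)$ finite, and let $\pi'$ be any member. By Lemma 6(a),

$$C\ge J^+(\pi'[n]\pi)=J(\pi)+J^-(\pi'[n]\pi).$$

Lemma 6(b) gives $C\ge J(\pi)+J^-(\pi')$. Thus $J$ is finite throughout the class, and for all members $\pi,\pi'$,

$$C\ge J^+(\pi')+J(\pi)-J(\pi'). \tag{6}$$

Now let $\rho$ be any member and apply (6) with $\rho[n]\pi'$ in place of $\pi'$. Letting $n\to\infty$ and using both parts of Lemma 6,

$$C\ge J^+(\rho)+J(\pi)-J(\pi').$$

Taking the supremum over $\rho$ yields $J(\pi)\le J(\pi')$. Equality follows by symmetry.

COROLLARY 8. *The supremum of $J$ over nonrandomized Markov policies equals its supremum over all policies. If $J(\pi)<\infty$, some nonrandomized Markov policy $\pi^*$ has $J(\pi^*)\ge J(\pi)$.*

PROOF. As in [3], let $\pi'$ be the randomized Markov policy that chooses $a$ in state $t$ at time $n$ with probability $P(\alpha_n=a\mid\sigma_n=t)$, computed under $\pi$. The choice is arbitrary when $P(\sigma_n=t)=0$. Induction on $n$ shows that $\pi'$ is equivalent to $\pi$, so $J(\pi')=J(\pi)$.

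Following [12] and [4], draw all the actions $f_n(t)$ in advance, independently and with these probabilities. This defines a probability measure $m$ on nonrandomized Markov policies. Each pair $(n,t)$ is consulted at most once, so the law of $\pi'$ is the $m$-mixture of their laws. Hence $J^\pm(\pi')=\int J^\pm\,dm$, and Lemma 5 gives $J(\pi)=\int J\,dm$. Both assertions follow.

**5. The failure of stationary policies.** We return to $\beta<1$ and suppose that (2) fails. Since $G$ is nonincreasing, it is then positive everywhere, and

$$\sum_nG(c\beta^{-n})=\infty\qquad\text{for every }c>0. \tag{7}$$

We use the following result, which is Theorem 3 of [11] in the present terminology.

THEOREM 9 (Kiefer, Mayr, Shirmohammadi and Totzke). *There are a decision process with countable state space $Z$, finite action sets and finitely supported transition probabilities $p_0$, an initial state $z_1$, and a set $\Gamma\subset Z$ with the following property. The probability of visiting $\Gamma$ infinitely often is $0$ under every randomized Markov policy, while its supremum over all policies is $1$.*

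By a *bet of size* $x$ we mean a transition in which the reward rises by $x$ with probability $G(x)/2$, falls by $x$ with probability $G(x)/2$, and otherwise stays the same. A bet has mean zero and respects the tail bound in (iv). Define the *balance*

$$B_n=Y_{n-1}+\beta^{n-1}(1-\beta)^{-1}R_n ,$$

where $Y_0=0$. This is the total that would be received if the reward never changed again. We have $B_{n+1}-B_n=\beta^n(1-\beta)^{-1}\Delta_n$. If the reward is eventually constant, then $Y$ is the final balance. Postponing a scheme of bets by $w$ periods multiplies its effect on the balance by $\beta^w$.

LEMMA 10. *From any time and any reward level, there is a scheme of bets that ends almost surely and changes the balance by a prescribed amount. There is also one that ends almost surely with the reward equal to zero.*

PROOF. For the first scheme, let $y$ be the change still required. While $y\ne0$, bet $(1-\beta)\beta^{-n}|y|$ at time $n$. By (7), the reward almost surely moves at some time. When it does, $y$ becomes $0$ or $2y$ with equal probabilities. Hence $y$ almost surely reaches $0$.

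For the second, bet $|R_n|$ while $R_n\ne0$. Since $G>0$ the reward almost surely moves, and each move takes it to zero with probability $\frac12$.

LEMMA 11. *Let $y$ be real and $\eta>0$. There are an integer $N\ge1$ and a random experiment of $N$ transitions, starting at time $1$ with reward zero, with the following properties. It has finitely many outcomes, and each transition is a bet or leaves the reward unchanged. On an event of probability exactly $\beta$, called success, the final reward is zero and the change in balance is within $\eta$ of $y$.*

PROOF. Change the balance by $y$ with the first scheme of Lemma 10, wait $w$ periods, and return the reward to zero with the second. The total change is $y+\beta^w\theta$, where $\theta$ is almost surely finite and its distribution does not depend on $w$.

Choose $w$, and then $N$, so large that with probability greater than $\beta$ we have $|\beta^w\theta|\le\eta$ and the procedure ends within $N$ transitions. Cut it off after $N$ transitions, idling if it ends earlier. An independent coin, tossed with the last transition, reduces the probability of this event to exactly $\beta$.

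THEOREM 12. *Suppose that (2) fails and let $\varepsilon>0$. There is a finite action process satisfying (i)–(iv) in which, for every policy and initial state, the discounted rewards are almost surely absolutely summable and $Y$ is integrable. It has a state $s$ from which*

(a) *$ER_n=0$ for all $n$ and $\pi$, so that $V(\pi)(s)=0$;*

(b) *$|J(\pi)(s)|\le\varepsilon$ for every stationary policy $\pi$, randomized or not;*

(c) *$\sup_\pi J(\pi)(s)\ge1-\varepsilon$.*

PROOF. Put $D_1=1$. Given $D_k$, let the $k$th experiment be that of Lemma 11 with

$$y=-(\beta^{-1}-1)D_k,\qquad \eta=\varepsilon2^{-k}.$$

Let $N_k$ be its length, and put $D_{k+1}=\beta^{-N_k-1}D_k$.

The *main states* are the pairs $(z,k)$ with $z\in Z$ and $k\ge1$, and $s=(z_1,1)$. At $(z,k)$ the reward is zero and the actions are those available at $z$ in Theorem 9. Choosing action $a$ starts *round* $k$. Let $z'$ be drawn from $p_0(\cdot\mid z,a)$, independently of all else in the round.

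If $z\notin\Gamma$, the reward stays zero for $N_k+1$ transitions, the last of which leads to $(z',k+1)$.

If $z\in\Gamma$, the $k$th experiment is run for its $N_k$ transitions. On success, the last of them leads to $(z',k+1)$. On failure the main states are left for good. The first scheme of Lemma 10 is then used to make the total change in balance since the start of the round equal to $D_k$, after which the reward stays constant. All bets and balances in this description are computed as though the round had begun at time 1.

Every other state records $(z,k,a)$ and the course of the current round, including the elapsed time and the current reward. It records nothing from earlier rounds and has a single action. We keep only the states reachable from $s$.

The state space is countable, rewards depend only on the state, and every transition has finite support and is either a bet or leaves the reward unchanged. So (i)–(iv) hold, with zero drift in (ii). Each $R_n$ takes finitely many values, and (a) follows.

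Fix a policy $\pi$, with law $P$ from $s$. Suppose that round $k$ begins at time $t_k$ in state $(z_k,k)$, and that $g_k$ of the earlier rounds began in $\Gamma$. Then $t_k-1=\sum_{j<k}(N_j+1)-g_k$, so

$$\beta^{t_k-1}D_k=\beta^{-g_k}. \tag{8}$$

A success in round $k$ therefore changes the actual balance by $\beta^{-g_k}-\beta^{-g_k-1}$, up to an error of at most $\varepsilon2^{-k}$. Summing these changes, the balance at the start of round $k$ is within $\varepsilon$ of $1-\beta^{-g_k}$. By (8), a failure in round $k$ adds exactly $\beta^{-g_k}$, so it leaves $Y$ within $\varepsilon$ of $1$.

Let $H$ be the event that no failure ever occurs, and on $H$ let $g=\lim g_k$. Each experiment fails with conditional probability $1-\beta$, so $g<\infty$ almost surely on $H$. The reward is thus eventually constant almost surely, which gives absolute summability. Moreover,

$$|Y-(1-\beta^{-g}1_H)|\le\varepsilon\quad\text{almost surely.} \tag{9}$$

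Let $Q$ be the law obtained from $\pi$ when the outcome of each experiment is drawn from its conditional distribution given success. A history that reaches the start of round $k$ has $P$-probability equal to $\beta^{g_k}$ times its $Q$-probability. Summing over those with $g_k=j$ and letting $k\to\infty$ gives

$$P(H,\ g=j)=\beta^jQ(g=j),\qquad j=0,1,\cdots.$$

Hence $E[\beta^{-g}1_H]=Q(g<\infty)$. By (9), $E|Y|\le2+\varepsilon$ and

$$|J(\pi)(s)-Q(g=\infty)|\le\varepsilon . \tag{10}$$

Under $Q$, the states $z_k$ and the actions chosen at them obey $p_0$, and $g=\infty$ means that $\Gamma$ is visited infinitely often. If $\pi$ is randomized stationary, the conditional distribution of the action in round $k$ depends only on $(z_k,k)$. The induced policy on $Z$ is then randomized Markov, so (b) follows from Theorem 9 and (10). Conversely, any policy on $Z$ can be followed at the main states, which gives (c).

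Finally, let $t$ be any state and $\rho$ any policy. Some policy from $s$ reaches $t$ along a fixed history of positive probability and then follows $\rho$. Conditioning on that history shows that absolute summability and the integrability of $Y$ also hold from $t$ under $\rho$.

COROLLARY 13. *For any $\beta\in(0,1)$ and any nonincreasing $G:[0,\infty)\to[0,1]$, the following are equivalent.*

(a) $\int_1^\infty x^{-1}G(x)\,dx<\infty$.

(b) *In every regular process satisfying (i)–(iv), $J(\pi)=V(\pi)$ for all $\pi$.*

(c) *Every regular process satisfying (i)–(iv) has, for each $\varepsilon>0$, a stationary policy that is $\varepsilon$-optimal for $J$.*

(d) *Every regular finite action process satisfying (i)–(iv) has a stationary policy that is optimal for $J$.*

PROOF. If (a) holds, Theorem 3 gives (b). Harrison's theorems, quoted in Section 2, then give (c) and (d). If (a) fails, Theorem 12 with $\varepsilon=\frac14$ contradicts each of (b), (c) and (d).

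**6. Additional remarks.** The threshold in Corollary 13 does not depend on $\beta$. If $G(x)=(\log x)^{-q}$ for large $x$, stationary policies are guaranteed to suffice exactly when $q>1$. Any counterexample needs rewards unbounded in both directions, since otherwise $J=V$ by monotone convergence.

If $\int_0^\infty G(x)\,dx<\infty$, then $E|R_n|$ grows at most linearly and regularity is automatic. For any other $G$ it must be assumed. To see this, let $\xi_k$ be symmetric and integer valued, with $|\xi_k|\le k$ and $P(|\xi_k|\ge j)=G(j)$ for $1\le j\le k$. Then $E|\xi_k|\to\infty$. Consider a process that first draws $k$, then changes its reward from $0$ to $\xi_k$, and then stays put. It satisfies (i)–(iv), and for a suitable distribution of $k$ it has $EY^+=EY^-=\infty$.

By Theorem 7, $J$ is a function of the probabilities $P(\sigma_n=t,\alpha_n=a)$. It need not be a function of their discounted sums over $n$. Those sums can always be reproduced by a randomized stationary policy (Borkar [2]), whereas by Theorem 12 the value of $J$ cannot. In that example a Markov policy does better because the time of arrival at $(z,k)$ reveals the number of earlier visits to $\Gamma$.

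The Markov policy of Corollary 8 may depend on the initial state. We have not determined whether a finite memory can always take the place of its clock when $\beta<1$.

REFERENCES

[1] BLACKWELL, D. (1965). Discounted dynamic programming. *Ann. Math. Statist.* **36** 226–235.

[2] BORKAR, V. S. (1988). A convex analytic approach to Markov decision processes. *Probab. Theory Related Fields* **78** 583–602.

[3] DERMAN, C. and STRAUCH, R. E. (1966). A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.* **37** 276–278.

[4] FEINBERG, E. A. (1982). Nonrandomized Markov and semi-Markov strategies in dynamic programming. *Theory Probab. Appl.* **27** 116–126.

[5] FEINBERG, E. A. (2002). Total reward criteria. In *Handbook of Markov Decision Processes* (E. A. Feinberg and A. Shwartz, eds.) 173–207. Kluwer, Boston.

[6] HARRISON, J. M. (1972). Discrete dynamic programming with unbounded rewards. *Ann. Math. Statist.* **43** 636–644.

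[7] HARRISON, J. M. and KREPS, D. M. (1979). Martingales and arbitrage in multiperiod securities markets. *J. Econom. Theory* **20** 381–408.

[8] HILL, T. P. (1979). On the existence of good Markov strategies. *Trans. Amer. Math. Soc.* **247** 157–176.

[9] HILL, T. P. and PESTIEN, V. C. (1987). The existence of good Markov strategies for decision processes with general payoffs. *Stochastic Process. Appl.* **24** 61–76.

[10] HOFFMANN-JØRGENSEN, J. (1974). Sums of independent Banach space valued random variables. *Studia Math.* **52** 159–186.

[11] KIEFER, S., MAYR, R., SHIRMOHAMMADI, M. and TOTZKE, P. (2019). Büchi objectives in countable MDPs. In *Proc. ICALP 2019*. Full version, arXiv:1904.11573.

[12] KRYLOV, N. V. (1965). The construction of an optimal strategy for a finite controlled chain. *Theory Probab. Appl.* **10** 45–54.

[13] LIPPMAN, S. A. (1975). On dynamic programming with unbounded rewards. *Management Sci.* **21** 1225–1233.

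[14] SIMONS, G. (1977). An unexpected expectation. *Ann. Probab.* **5** 157–158.

[15] VAN DER WAL, J. (1984). On stationary strategies in countable state total reward Markov decision processes. *Math. Oper. Res.* **9** 290–300.

[16] VAN HEE, K. M. (1978). Markov strategies in dynamic programming. *Math. Oper. Res.* **3** 37–41.

[17] VAN NUNEN, J. A. E. E. and WESSELS, J. (1978). A note on dynamic programming with unbounded rewards. *Management Sci.* **24** 576–580.
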